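\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title{Stable oscillations of unstable oscillators\\ coupled through an environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For identical oscillators coupled through an environment, Katriel showed that a synchronized oscillation is linearly stable only if each oscillator is stable when the environment is regarded as a prescribed forcing. We ask how much of this survives for periodic states which are not synchronized. Given $d\geq2$ real numbers with positive maximum and negative mean, we construct one smooth system which, for every number $n$ of oscillators, has a stable periodic solution in which each forced oscillator has these numbers as its Floquet exponents. All nontrivial exponents of the population equal their mean, which is asymptotically the least value possible. For $n=2^j-1$ the solution is a splay state. We then prove that, in a fixed system and a fixed compact set, stable periodic states whose oscillators are all unstable at a fixed rate must transiently amplify perturbations by more than any power of $n$, and exponentially in $n$ if the forced oscillators are uniformly hyperbolic. Both orders of growth are optimal. The examples are specially designed, and their coupling is not weak.
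\end{abstract}

\section{Introduction}

This work concerns the relation between the stability of a population of oscillators and the stability of its members. We use the framework of Katriel \cite{katriel}, in which $n$ identical oscillators $x_k\in\Real^d$ interact with an environment $y\in\Real^p$:
\begin{equation}\label{s1}
\dot x_k=f(x_k,y),\qquad 1\leq k\leq n,
\end{equation}
\begin{equation}\label{s2}
\dot y=g(y)+\frac{\beta}{n}\sum_{j=1}^n h(x_j,y).
\end{equation}
The functions $f,g,h$ are smooth, by which we mean $C^\infty$, and do not depend on $n$.

Along a periodic solution we may treat $y(t)$ as given, and test the $k$-th oscillator by means of the linear equation
\begin{equation}\label{cond}
\dot w=f_x(x_k(t),y(t))w.
\end{equation}
Its Floquet exponents are the {\bf conditional exponents} of this oscillator, a notion which goes back to Pecora and Carroll \cite{pecora}. We call the oscillator unstable if one of them is positive.

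By Theorem 3.1 of \cite{katriel} and its proof, a synchronized oscillation of $n\geq2$ oscillators is linearly stable exactly when two conditions hold: (C1) the conditional exponents are negative, and (C2) the oscillation is linearly stable for $n=1$. The necessity of (C1) comes from perturbing two oscillators by $w$ and $-w$, which the environment does not notice. This argument applies to any two oscillators which coincide, and it underlies the usual test for the stability of clusters \cite{ppm}.

There are, however, periodic states in which no two oscillators coincide. The simulations in \cite{katriel} appear to show one, a {\bf splay state}: a $T$-periodic solution with distinct $x_k$, for which $x_k(t)=x_n(t+kT/n)$ and $y$ has period $T/n$. It is natural to expect that (C1) remains necessary for such states, up to an error which vanishes for large $n$. Each oscillator enters (\ref{s2}) with weight $1/n$, and the same $p$ variables would have to correct $n$ separate instabilities. In the same spirit, Takeuchi, Chat\'e, Ginelli, Politi and Torcini \cite{takeuchi} found, by numerical and heuristic arguments, that in chaotic globally coupled systems all but about $\log n$ of the Lyapunov exponents are asymptotically those of one unit forced by the mean field.

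We show that this expectation is false for general periodic states. One decaying scalar can stabilize a periodic motion of any number of identical oscillators, each of which is unstable at a rate independent of $n$. Moreover, the whole spectrum of the population can collapse to the average of the conditional exponents. The findings of \cite{takeuchi} concern typical chaotic trajectories and are not contradicted, but they cannot be extended to all attractors. We also prove a substitute for (C1): the instability of the individual oscillators reappears as a very large transient growth of perturbations, whose least possible order we determine.

Some related work should be mentioned. Russo and Slotine \cite{russo} strengthen (C1) to a contraction hypothesis and obtain global synchronization. Nishikawa and Motter \cite{motter} stabilize a synchronized state by making the oscillators different from each other, whereas ours are identical. Ahmad and Tanzi \cite{ahmad} show that globally coupled maps may be chaotic without any chaos being visible in macroscopic observables, whereas our solutions are stable in the full phase space. Stabilizing one saddle orbit by a feedback which vanishes along it is the method of Ott, Grebogi and Yorke \cite{ogy}. The difficulty here is to do so for arbitrarily many saddles, with one averaged signal and with functions that do not depend on their number.

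In section \ref{defs} we fix definitions and record the constraint imposed by Liouville's formula. In section \ref{main} we prove Theorem \ref{example}, which shows that for $d\geq2$, apart from a borderline case, nothing else restricts the conditional exponents shared by the unstable oscillators of a stable state.

In section \ref{lower} we prove the lower bounds on transient growth, Theorem \ref{bounds}. The exponential bound is attained by the example of section \ref{main}. In section \ref{slow} a second example shows that the superpolynomial bound is also optimal. Section \ref{discussion} comments on the scope of the results.

\section{Exponents, stability and amplification}\label{defs}

The linearization of (\ref{s1}),(\ref{s2}) about a $T$-periodic solution is
\begin{equation}\label{lin}
\begin{aligned}
\dot w_k&=f_x(x_k,y)w_k+f_y(x_k,y)z,\\
\dot z&=g'(y)z+\frac{\beta}{n}\sum_{j=1}^n\big[h_x(x_j,y)w_j+h_y(x_j,y)z\big].
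\end{aligned}
\end{equation}
We denote its solution operator by $\Phi(t,s)$, and that of (\ref{cond}) by $\Psi_k(t,s)$. By the {\bf exponents} of a $T$-periodic linear equation we mean the numbers $T^{-1}\log|\mu|$, where $\mu$ runs over the Floquet multipliers, with multiplicity. One exponent of (\ref{lin}), the trivial one, is $0$. As in \cite{katriel}, the solution is called {\bf stable} if all the others are negative. It is then orbitally asymptotically stable.

We measure $X=(w_1,\dots,w_n,z)$ by
$$\|X\|^2=\frac1n\sum_{k=1}^n|w_k|^2+|z|^2,$$
and define the {\bf amplification} of a stable solution as
$$K=\sup_{t\geq s}\|\Phi(t,s)\|\in[1,\infty).$$

A solution {\bf lies in} a compact set $\Omega\subset\Real^d\times\Real^p$ if $(x_k(t),y(t))\in\Omega$ for all $k,t$. In that case each time derivative of $x_k$ and $y$ is bounded independently of $n$. By the Cauchy--Schwarz inequality, the same is true of the operator norm of the coefficient matrix of (\ref{lin}), and of each of its time derivatives. The letter $C$ denotes constants which do not depend on $n$ or on the solution.

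We say that the oscillators are {\bf $(M,\eta)$-hyperbolic}, where $M\geq1$ and $\eta>0$, if there are projections $\Pi_k(t)$ with $\Psi_k(t,s)\Pi_k(s)=\Pi_k(t)\Psi_k(t,s)$ and
$$\|\Psi_k(s,t)\Pi_k(t)\|\leq Me^{-\eta(t-s)},\qquad
\|\Psi_k(t,s)(I-\Pi_k(s))\|\leq Me^{-\eta(t-s)}$$
for all $k$ and $t\geq s$. The rank of $\Pi_k$ is then the number of positive conditional exponents of oscillator $k$.

One relation between the two kinds of exponents is immediate.

\begin{lemma}\label{liouville}
Consider a nonconstant periodic solution which lies in $\Omega$, and let $\bar\lambda$ be the mean of its $nd$ conditional exponents. Then the largest nontrivial exponent of (\ref{lin}) is at least $\bar\lambda-C/n$. In particular, $\bar\lambda<C/n$ if the solution is stable.
\end{lemma}

\begin{proof}
The trace of the coefficient matrix of (\ref{lin}) differs from $\sum_k\operatorname{tr}f_x(x_k,y)$ by at most $C$. By Liouville's formula, the $nd+p-1$ nontrivial exponents have sum at least $nd\bar\lambda-C$. Since $|\bar\lambda|\leq C$, the claim follows.
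\end{proof}

\section{Stable oscillations of unstable oscillators}\label{main}

\begin{theorem}\label{example}
Let $m\geq2$, and let $\lambda_1\geq\dots\geq\lambda_m$ satisfy
$$\lambda_1>0,\qquad \bar\lambda=\frac{\lambda_1+\dots+\lambda_m}{m}<0.$$
There exist smooth $f,g,h$, with $d=m$, $p=2$, $\beta=1$, and a compact set $\Omega$, such that for every $n\geq1$ the system (\ref{s1}),(\ref{s2}) has a periodic solution in $\Omega$ with the following properties.
\begin{enumerate}
\item[(i)] Every oscillator has conditional exponents $\lambda_1,\dots,\lambda_m$. If none of these is zero, the oscillators are $(M,\eta)$-hyperbolic, with $M,\eta$ independent of $n$.
\item[(ii)] The solution is stable, and all its nontrivial exponents equal $\bar\lambda$.
\item[(iii)] If $n=2^j-1$, the solution is a splay state.
\item[(iv)] Its amplification is at most $e^{Cn}$.
\end{enumerate}
The same holds with $d=m+1$, $p=1$ and $g(y)=\bar\lambda y$, each oscillator then having one further conditional exponent, equal to $\bar\lambda$.
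\end{theorem}

Lemma \ref{liouville} shows that the theorem is sharp in three respects. Exponents with $\bar\lambda>0$ cannot occur for large $n$. The rate of convergence in (ii) cannot be improved by more than $O(1/n)$. Finally, for $d=1$ the oscillators of a large stable population cannot all be unstable at a fixed rate.

The solution for $n=1$ gives a synchronized oscillation of the same system which satisfies (C2) and violates (C1). Thus for each $n\geq2$ the system has two periodic solutions with identical conditional exponents, of which the synchronized one is unstable and the other is stable.

Let us describe the mechanism for $m=2$. Each oscillator follows a periodic itinerary in a horseshoe. At each step the symbols of the $n$ oscillators form a vector in $\Real^n$, and we arrange that the vectors seen at $n$ consecutive steps form a basis. Expand a perturbation in this basis. At each step the environment measures one coefficient and interchanges its expanding and contracting components. Every component is therefore expanded for $n$ steps and then contracted for $n$ steps, and the contraction wins. Averaging exponents by interchanging directions is an idea of Ma\~n\'e, developed in \cite{bochi,bdp}, where a lack of uniform hyperbolicity allows it to be done by a small perturbation. Here it is done by a perturbation of bounded rank.

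We need two lemmas. The first allows us to work with the directly coupled system
\begin{equation}\label{direct}
\dot\xi_k=F(t,\xi_k,Y),\qquad Y=\frac1n\sum_{j=1}^nH(t,\xi_j),
\end{equation}
where $\xi_k\in\Real^m$, $Y\in\Real$, and $F,H$ are smooth and $\tau$-periodic in $t$. Conditional exponents and hyperbolicity are defined for (\ref{direct}) by means of $\dot w=F_\xi(t,\xi_k,Y)w$, and perturbations are measured in the mean square norm.

\begin{lemma}\label{realize}
Fix $F,H$, a compact set $\Omega_0\subset\Real^m$, and $\alpha>0$. For both $(d,p)=(m,2)$ and $(d,p)=(m+1,1)$ there exist smooth $f,g,h$, with $g(y)=-\alpha y$ in the second case, and a compact set $\Omega$, for which the following holds. For all $n$ and $T\in\tau\mathbb{N}$, each $T$-periodic solution of (\ref{direct}) with values in $\Omega_0$ yields a $T$-periodic solution of (\ref{s1}),(\ref{s2}) in $\Omega$, with $\beta=1$, and:
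\begin{enumerate}
\item[(a)] Its exponents are those of the solution of (\ref{direct}), one zero, and copies of $-\alpha$. The conditional exponents are unchanged, except that $-\alpha$ is added when $p=1$.
\item[(b)] $(M,\eta)$-hyperbolic oscillators become $(M',\eta')$-hyperbolic, where $M',\eta'$ depend on the solution only through $M,\eta$.
\item[(c)] If the solution operator of the linearization of (\ref{direct}) has norm at most $K_0e^{-\gamma(t-s)}$ for $t\geq s$, where $0<\gamma\leq1$, then $K\leq CK_0/\gamma$.
\item[(d)] If $T=n\tau$, the $\xi_k$ are distinct and $\xi_k(t)=\xi_n(t+k\tau)$, then the new solution is a splay state.
\end{enumerate}
\end{lemma}

\begin{proof}
It suffices to define $f,g,h$ near a compact set containing all the solutions, since they can then be extended by a cutoff. We denote perturbations by hats.

For $p=2$, use polar coordinates $(r,\theta)$ for $y$, with $\theta\in\Real/\tau\Z$, and let $r_0$ exceed $1+|H|$ on $\Real\times\Omega_0$. Put $f=F(\theta,x,r-r_0)$. Let $g$ be the vector field $\dot\theta=1$, $\dot r=-\alpha(r-r_0)$, and let $h$ be radial, with $r$-component $\alpha H+H_t+H_\xi f$, where $H$ is evaluated at $(\theta,x)$. Then
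$$\Delta=r-r_0-\frac1n\sum_jH(\theta,x_j)$$
satisfies $\dot\Delta=-\alpha\Delta$. The required solution is $\theta=t$, $\Delta=0$, $x_k=\xi_k(t)$. In its linearization, $\hat\theta$ is constant and $\hat\Delta$ decays at rate $\alpha$.

For $p=1$ we first arrange that $H=0$ for $t$ in a short closed interval $I_0\subset\Real/\tau\Z$. Take a smooth nondecreasing $\sigma$, constant near $I_0$, with $\sigma(t+\tau)=\sigma(t)+\tau$. Replace $F$ by $\sigma'(t)F(\sigma(t),\xi,Y)$. Replace $H$ by $H(\sigma(t),\xi)$ times a periodic cutoff which is $0$ on $I_0$ and $1$ wherever $\sigma'\neq0$. The solutions become $\xi_k(\sigma(t))$. Since $\sigma(t)-t$ is bounded, only constants are affected.

Choose smooth $\tau$-periodic functions $\chi,\psi$, with $\chi'=1$ on $I_0$, and with $\psi\geq0$ supported in the interior of $I_0$ and of mean value $\alpha$. We regard $(\Real/\tau\Z)\times\Real^m$ as an open subset of $\Real^{m+1}$, write $x=(\theta,\xi)$, and define $f$ by
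$$\dot\theta=1+\psi(\theta)(y-\chi(\theta)),\qquad \dot\xi=F(\theta,\xi,y-\chi(\theta)).$$
Put $G(x)=H(\theta,\xi)+\chi(\theta)$ and $h=\alpha G+G_xf$. Then $\Delta=y-\frac1n\sum_jG(x_j)$ satisfies $\dot\Delta=-\alpha\Delta$, and $x_k=(t,\xi_k(t))$, $\Delta=0$ is a solution. Its linearization contains the equations
$$\frac{d}{dt}\hat\theta_k=\psi(t)\Big(\hat\Delta+\frac1n\sum_j\hat\theta_j-\hat\theta_k\Big).$$
The mean of the $\hat\theta_k$ contributes the exponent $0$, and the deviations from the mean contribute $-\alpha$.

In both cases the changes of coordinates distort the norm by a bounded factor, and the perturbations $\hat\theta,\hat\Delta$ remain bounded by $C$ times their initial norm. The remaining variables satisfy the linearization of (\ref{direct}), with an added term which is linear in $\hat\theta,\hat\Delta$ and has coefficients of norm at most $C$. This triangular form gives the exponents in (a), and variation of constants gives (c). Part (d) is clear from the formulas for the solutions.

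For $p=2$ the conditional equation is unchanged. For $p=1$ it has the form
$$\frac{d}{dt}\hat\theta=-\psi(t)\hat\theta,\qquad \frac{d}{dt}\hat\xi=F_\xi\hat\xi+B(t)\hat\theta,\qquad |B|\leq C,$$
which completes (a). For (b), let $\Psi,\Pi$ belong to $\dot w=F_\xi w$, and set
$$S(t)=\int_t^\infty\Psi(t,s)\Pi(s)B(s)\exp\Big(-\int_t^s\psi\Big)\,ds.$$
Then $(\hat\theta,\hat\xi)\mapsto(0,\Pi\hat\xi+S\hat\theta)$ is a bounded invariant projection. On its range the solution operator is $\Psi$. On its kernel $\Pi\hat\xi=-S\hat\theta$ decays at rate $\alpha$, and $(I-\Pi)\hat\xi$ decays at any rate below $\min(\alpha,\eta)$, by variation of constants.
\end{proof}

The second lemma supplies the itineraries. It combines two classical objects, maximal shift register sequences \cite{golomb} and Golay's complementary sequences \cite{golay}. For $a\in\{0,\pm1,\pm2\}$ and $\iota\in\{0,1\}$, put
$$c(a)=\begin{cases}a,&|a|\leq1,\\ (a+2)/8,&|a|=2,\end{cases}\qquad
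q(a,\iota)=\begin{cases}\iota,&|a|\leq1,\\ a/2,&|a|=2.\end{cases}$$

\begin{lemma}\label{matrix}
For every $n\geq1$ there exist $a_{kl}\in\{0,\pm1,\pm2\}$, $\iota_k\in\{0,1\}$ and $\rho_l\in[\frac18,1]$, with $k,l\in\Z/n\Z$, such that for all $l,l'$
\begin{equation}\label{orth}
\sum_kc(a_{kl})a_{kl'}=\begin{cases}n\rho_l,&l=l',\\0,&l\neq l',\end{cases}
\qquad\quad \sum_kq(a_{kl},\iota_k)=1.
\end{equation}
If $n=2^j-1$, one can take $\iota_k=0$ and $a_{kl}$ depending only on $k+l$.
\end{lemma}

\begin{proof}
Suppose $n=2^j-1$. Let $\vartheta$ generate the multiplicative group of the field with $2^j$ elements, let $\operatorname{Tr}$ be the trace to the field with two elements, and set $a_{kl}=-2(-1)^{\operatorname{Tr}\vartheta^{k+l}}$. For $v\neq0$ we have $\sum_{x\neq0}(-1)^{\operatorname{Tr}vx}=-1$. Hence each column has sum $2$ and squared length $4n$, and distinct columns have inner product $-4$. This gives (\ref{orth}), with $n\rho_l=2^{j-1}$.

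Suppose $n$ is even. Define polynomials by
$$P_0=Q_0=1,\qquad P_{j+1}=P_j+z^{2^j}Q_j,\qquad Q_{j+1}=P_j-z^{2^j}Q_j.$$
By induction $P_j,Q_j$ have degree $2^j-1$ and coefficients $\pm1$, and $P_j(z)P_j(1/z)+Q_j(z)Q_j(1/z)=2^{j+1}$. Choose $j$ with $2^j\leq n/2<2^{j+1}$, and substitute for $z$ the cyclic shift matrix of order $n/2$. We obtain circulant matrices $P,Q$ with entries $0,\pm1$. Since circulants commute, the columns of
$$(a_{kl})=\begin{pmatrix}P&Q\\-Q^{\top}&P^{\top}\end{pmatrix}$$
are orthogonal, with squared length $2^{j+1}>n/2$. We take $\iota_k=1$ for exactly one $k$.

In the remaining case $n\geq5$ is odd. Choose $j$ with $n/4<2^j\leq n/2$, and take the block diagonal matrix formed from the first construction, of order $2^j-1$, and the second, of order $n-2^j+1$. Take $\iota_k=1$ for exactly one $k$, belonging to the first block. Then (\ref{orth}) holds, with $n\rho_l>n/8$ in both blocks.
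\end{proof}

\begin{proof}[Proof of Theorem \ref{example}]
Since $\lambda_1>0>\lambda_m$, we can choose $\tau$ so that the numbers $\Lambda_i=e^{\lambda_i\tau}$ satisfy $\Lambda_1\geq10$ and $\Lambda_m\leq\frac1{10}$. Let $\Lambda=\operatorname{diag}(\Lambda_1,\dots,\Lambda_m)$, and let $e_1,\dots,e_m$ be the standard basis. The ten balls of radius $20$ about the points
$$o_{a\iota}=50(a+5\iota)e_1$$
have disjoint closures. In the ball about $o_{a\iota}$ we write $\xi=o_{a\iota}+\zeta$. Thus $a$, $c(a)$, $q(a,\iota)$ and $\zeta=(\zeta^1,\dots,\zeta^m)$ become functions of $\xi$, which we extend smoothly to $\Real^m$. We shall construct a system (\ref{direct}) whose coupling acts during $(0,\tau/2)$, and which produces a horseshoe during $(\tau/2,\tau)$.

\medskip\noindent{\it The horseshoe.}
For each triple $(a,a',\iota)$ consider the affine map
\begin{equation}\label{horse}
o_{a\iota}+\zeta\ \mapsto\ o_{a'\iota}+\Lambda\zeta-a'e_1+ae_m
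\end{equation}
on the box $|\Lambda_1\zeta^1-a'|\leq\frac13$, $|\zeta^i|\leq3$ for $i\geq2$. These boxes are disjoint. So are their images, on which the coordinates relative to $o_{a'\iota}$ satisfy $|\zeta^1|\leq\frac13$ and $|\zeta^m-a|\leq\frac3{10}$.

The boxes can be carried to their images while remaining disjoint. Shrink them about their centres, move the centres without collisions (which is possible as $m\geq2$), and then stretch along the axes. We perform this motion smoothly within $(\tau/2,\tau)$, and extend its velocity field by cutoffs. This defines $F$ for $t\in[\tau/2,\tau]$, independently of $Y$, and we put $H=0$ there. The resulting map agrees with (\ref{horse}) on each box.

Given $n$, take $a_{kl},\iota_k$ from Lemma \ref{matrix}. Our solution will have period $T=n\tau$, and will satisfy
\begin{equation}\label{orbit}
\xi_k(l\tau)=\xi_k(l\tau+\tau/2)=o_{a_{kl}\iota_k}+\zeta_{kl},
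\end{equation}
$$\zeta_{kl}=\sum_{j\geq1}\big(\Lambda_1^{-j}a_{k,l+j}\,e_1+\Lambda_m^{j-1}a_{k,l-j}\,e_m\big).$$
We have $|\zeta^1_{kl}|\leq\frac29$, $|\zeta^m_{kl}|\leq\frac{20}9$, and
$$\zeta_{k,l+1}=\Lambda\zeta_{kl}-a_{k,l+1}e_1+a_{kl}e_m.$$
So the point (\ref{orbit}) is interior to the box labelled $(a_{kl},a_{k,l+1},\iota_k)$, and is sent by (\ref{horse}) to the corresponding point for $l+1$. The coupling must therefore be designed to fix each configuration (\ref{orbit}).

For any $u=(u_1,\dots,u_n)$ put
$$\langle u\rangle_l=\frac1{n\rho_l}\sum_kc(a_{kl})u_k.$$
When this functional is applied to $(\zeta_{kl})_k$, only the terms with $j$ divisible by $n$ survive, by (\ref{orth}). Hence
\begin{equation}\label{mean}
\langle\zeta_{\cdot\,l}\rangle_l=Z(1/n),\qquad
Z(\nu)=\frac{e_1}{\Lambda_1^{1/\nu}-1}+\frac{\Lambda_m^{-1}e_m}{\Lambda_m^{-1/\nu}-1}.
\end{equation}
All derivatives of $Z$ tend to $0$ as $\nu\downarrow0$, so that setting $Z=0$ for $\nu\leq0$ gives a smooth function on $\Real$.

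\medskip\noindent{\it The coupling.}
Given smooth $G:\Real^m\to\Real$ and $V:\Real\to\Real^m$, the {\it pulse} $(G,V)$ is a time interval during which
$$F=\psi(t)a(\xi)V(Y),\qquad H=\tilde\psi(t)G(\xi).$$
Here $\psi,\tilde\psi\geq0$ are smooth and supported inside the interval, $\int\psi=1$, and $\tilde\psi=1$ on the support of $\psi$. In all our pulses $G$ is invariant, within each ball, under translations in the directions of the values of $V$. The average of $G$ is then conserved, so the pulse acts by
$$\xi_k\ \mapsto\ \xi_k+a(\xi_k)\,V\Big(\frac1n\sum_jG(\xi_j)\Big),$$
as long as the oscillators stay in their balls.

Let $R$ be the product of the quarter turns in the planes $(e_i,e_{i+1})$, $1\leq i<m$. It permutes the $m$ coordinate axes cyclically. Since
$$\begin{pmatrix}0&-1\\1&0\end{pmatrix}=
\begin{pmatrix}1&-1\\0&1\end{pmatrix}\begin{pmatrix}1&0\\1&1\end{pmatrix}\begin{pmatrix}1&-1\\0&1\end{pmatrix},$$
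$R$ is a product of shears $I\pm e_ie_j^{\top}$ with $i\neq j$. Let $\operatorname{Log}$ be a smooth function on $\Real$ which equals $\log$ on $[\frac1{16},2]$. We fill $[0,\tau/2]$ with the following pulses, none of which depends on $n$:
\begin{enumerate}
\item[(1)] the pulse $(q,-Z)$;
\item[(2)] for each shear $I\pm e_ie_j^{\top}$ of $R$, in the order in which they act, the pulse $(c\cdot(a+\zeta^j),\,\pm e_i\operatorname{Log})$ followed by the pulse $(c\cdot a,\,\mp e_i\operatorname{Log})$;
\item[(3)] the pulse $(q,Z)$.
\end{enumerate}

Consider configurations near (\ref{orbit}). By (\ref{orth}) the average of $q$ is $1/n$, so (1) and (3) are the translations $\zeta_k\mapsto\zeta_k\mp a_{kl}Z(1/n)$. In a pair of pulses from (2), the two averages are $\rho_l(1+\langle\zeta^j\rangle_l)$ and $\rho_l$. The factor $\rho_l$ thus cancels, and the pair acts by
\begin{equation}\label{pair}
\zeta_k\ \mapsto\ \zeta_k\pm a_{kl}\log\big(1+\langle\zeta^j\rangle_l\big)\,e_i.
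\end{equation}
Starting from (\ref{orbit}) itself, we have $\langle\zeta\rangle_l=0$ after (1), by (\ref{mean}). Every map (\ref{pair}) then fixes the configuration, and (3) restores (\ref{orbit}). During these steps
$$|\zeta_k|\leq|\zeta_{kl}|+2|Z(1/n)|+2\log8<11,$$
so this solution and all nearby ones do stay in their balls.

We have obtained a $T$-periodic solution of (\ref{direct}), in a compact set independent of $n$. By (\ref{orth}) the matrix $(a_{kl})$ is invertible, so its rows, and hence the $\xi_k$, are distinct. If $n=2^j-1$, then (\ref{orbit}) depends only on $k+l$. Uniqueness of solutions and permutation symmetry then give $\xi_k(t)=\xi_n(t+k\tau)$.

\medskip\noindent{\it The exponents.}
During the pulses $F_\xi=0$ along the solution, because $a$ is constant on each ball. The solution operator of the conditional equation over each interval $[l\tau,(l+1)\tau]$ is therefore $\Lambda$. This gives the conditional exponents $\lambda_i$, and uniform hyperbolicity if none of them vanishes.

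For the full linearization, write a perturbation uniquely as
$$\hat\xi_k=\sum_la_{kl}v_l,\qquad v_l=\langle\hat\xi\rangle_l\in\Real^m.$$
The derivative of (\ref{pair}) along our solution is $\hat\xi_k\mapsto\hat\xi_k\pm a_{kl}v_l^je_i$. It applies the shear $I\pm e_ie_j^{\top}$ to $v_l$ and fixes the other coefficients. So over $[l\tau,(l+1)\tau]$ the coefficient $v_l$ is multiplied by $\Lambda R$, and every other coefficient by $\Lambda$. Over a full period, each coefficient is multiplied by a matrix conjugate to $R\Lambda^n$. As $R$ permutes the axes cyclically,
$$(R\Lambda^n)^m=\pm(\det\Lambda)^nI=\pm e^{m\bar\lambda T}I.$$
The solution operator over any interval of length $mT$ is thus $\pm e^{m\bar\lambda T}I$, and all $nm$ exponents equal $\bar\lambda$. Over shorter intervals its norm is at most $e^{CmT}$. Consequently it is at most $e^{Cn}e^{\bar\lambda(t-s)}$ for all $t\geq s$. The theorem now follows from Lemma \ref{realize}, with $\alpha=-\bar\lambda$.
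\end{proof}

\section{Lower bounds on the amplification}\label{lower}

In the example above, a perturbation may grow for $n$ steps before the environment attends to it. We now show that large transient growth is unavoidable. Given a periodic solution, let $N$ be the number of its positive conditional exponents, counted over all the oscillators, and let $\Sigma$ be their sum.

\begin{theorem}\label{bounds}
Fix smooth $f,g,h$, a number $\beta$, and a compact set $\Omega$. For all $n$, and all stable periodic solutions of (\ref{s1}),(\ref{s2}) which lie in $\Omega$, we have:
\begin{enumerate}
\item[(i)] For every $\epsilon>0$, $\ \Sigma\leq C_\epsilon(nK)^\epsilon$.
\item[(ii)] If the oscillators are $(M,\eta)$-hyperbolic, then $N\leq C_{M,\eta}(1+\log K)$.
\end{enumerate}
\end{theorem}

Suppose that a fixed fraction of the oscillators have a conditional exponent above a fixed positive number. Then (i) says that $K$ grows faster than every power of $n$. Under uniform hyperbolicity, (ii) says that $K\geq e^{n/C-1}$, which matches part (iv) of Theorem \ref{example}.

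The proof compares two estimates for the growth of volumes, as in the data rate theorems of control theory \cite{nair}. Part (ii) is also an analogue, for time-dependent equations, of the bounds on sensitivity which follow from Bode's integral \cite{looze}. For an operator $A$ between Euclidean spaces, let $s_i(A)$ be its $i$-th largest singular value, and put $D_N(A)=s_1(A)\cdots s_N(A)$. This is the norm of the $N$-th exterior power of $A$, so it is submultiplicative.

\begin{lemma}\label{volume}
Let $A_j,E_j$, $j\geq0$, be operators on a Euclidean space. Assume that $\|A_{j-1}\cdots A_i\|\leq K$ for all $j\geq i$, and that $s_i(E_j)\leq\sigma_i$ for all $i,j$. Then, for $\kappa>1$,
$$\limsup_{j\to\infty}\frac1j\log D_N\big((A_{j-1}-E_{j-1})\cdots(A_0-E_0)\big)
\leq N\log\kappa+\sum_i\log(1+K_\kappa\sigma_i),$$
where $K_\kappa=K(1-\kappa^{-2})^{-1/2}$.
\end{lemma}

\begin{proof}
Define Euclidean norms by
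$$\|X\|_j^2=\sum_{i\geq0}\kappa^{-2i}\|A_{j+i-1}\cdots A_jX\|^2,$$
the empty product being the identity. Then $\|X\|\leq\|X\|_j\leq K_\kappa\|X\|$ and $\|A_jX\|_{j+1}\leq\kappa\|X\|_j$. As an operator from $\|\cdot\|_j$ to $\|\cdot\|_{j+1}$, $A_j-E_j$ therefore has $i$-th singular value at most $\kappa+K_\kappa\sigma_i\leq\kappa(1+K_\kappa\sigma_i)$. We multiply over $i$ and $j$. Returning to the original norm costs a factor $K_\kappa^N$, which does not affect the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{bounds}]
We may assume $N\geq1$. Fix a time step $t_1>0$, put $t_j=jt_1$, and define
$$A_j=\Phi(t_{j+1},t_j),\qquad B_jX=\big((\Psi_k(t_{j+1},t_j)w_k)_k,\,0\big),\qquad E_j=A_j-B_j.$$
We first show that $E_j$ is well approximated by operators of low rank. Let $z(t)$ be the last component of the solution of (\ref{lin}) which equals $X$ at time $t_j$. By variation of constants,
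$$E_jX=\Big(\Big(\int_{t_j}^{t_{j+1}}\Psi_k(t_{j+1},s)f_y(x_k(s),y(s))z(s)\,ds\Big)_k,\ z(t_{j+1})\Big).$$
The right-hand side is linear in the function $z$, with norm at most $C\sup|z|$.

Fix an integer $r\geq2$. By the bounds on the coefficients of (\ref{lin}) noted in section \ref{defs}, $z$ and its first $r$ derivatives are bounded by $C\|X\|$ on $[t_j,t_{j+1}]$. Divide this interval into $J$ equal parts, and replace $z$ on each part by a Taylor polynomial of degree $r-1$. This gives, for every $J\geq1$,
\begin{equation}\label{split}
E_j=E_j'+E_j'',\qquad \operatorname{rank}E_j'\leq prJ,\qquad\|E_j'\|\leq C,\qquad\|E_j''\|\leq CJ^{-r}.
\end{equation}
Here $C$ depends on $r$ and $t_1$, but not on $j$ or $J$. In particular $s_i(E_j)\leq Ci^{-r}$.

To prove (i), take $t_1=1$ and $\kappa^2=1+\frac1{nd}$. Then $N\log\kappa\leq\frac12$ and $K_\kappa=K\sqrt{nd+1}$. By Floquet's theorem, $D_N(B_{j-1}\cdots B_0)$ grows at the exponential rate $\Sigma$. Lemma \ref{volume} gives
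$$\Sigma\leq\frac12+\int_0^\infty\log(1+CK_\kappa x^{-r})\,dx\leq\frac12+C'K_\kappa^{1/r}.$$
Choosing $r\geq1/\epsilon$ proves (i).

To prove (ii), take $r=2$, choose $t_1$ with $Me^{-\eta t_1}\leq\frac14$, and then choose $J$ so that $\|E_j''\|\leq\frac1{2M}$. Let $P_j$ be the projection $X\mapsto((\Pi_k(t_j)w_k)_k,0)$. It has rank $N$, both $P_j$ and $I-P_j$ have norm at most $M$, and $B_jP_j=P_{j+1}B_j$. The operator $B_j$ multiplies lengths by at least $4$ on the range of $P_j$, and by at most $\frac14$ on its kernel.

Suppose that $\|(I-P_j)X\|\leq\|P_jX\|$, and let $X'=(B_j+E_j'')X$. Since $\|E_j''X\|\leq\|P_jX\|/M$, we have
$$\|P_{j+1}X'\|\geq3\|P_jX\|,\qquad\|(I-P_{j+1})X'\|\leq\tfrac54\|P_jX\|.$$
So the same hypothesis holds at the next step. By induction, the product of the first $j$ operators $B_i+E_i''$ stretches every vector in the range of $P_0$ by at least $3^j/M$. Hence $D_N$ of this product grows at a rate of at least $N\log3$.

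On the other hand $B_i+E_i''=A_i-E_i'$. By (\ref{split}) and Lemma \ref{volume} with $\kappa=2$,
$$N\log3\leq N\log2+2pJ\log(1+CK),$$
which proves (ii).
\end{proof}

\section{An example with slowly growing amplification}\label{slow}

One might suspect that the exponential bound holds without the assumption of uniform hyperbolicity. In fact no particular superpolynomial rate can be asserted.

\begin{theorem}\label{second}
Let $\omega(n)>0$ tend to infinity, however slowly. There exist smooth $f,h$, with $d=6$, $p=1$, $g(y)=-y$, $\beta=1$, and a compact set $\Omega$, with the following property. For infinitely many $n$, the system (\ref{s1}),(\ref{s2}) has a stable periodic solution in $\Omega$ in which every oscillator has a conditional exponent of at least $\frac12$, and for which $K\leq n^{\omega(n)}$.
\end{theorem}

Here each oscillator has the environment to itself during a short time slot. Smoothness forces a feedback of this kind to be extremely weak. It suffices nevertheless, because the instability is caused by an equally weak shear, as in the perturbations of \cite{bochi,bdp}.

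\begin{proof}
Choose $n_1<n_2<\cdots$ so that the integers $L_i=\lceil\sqrt{\omega(n_i)}\log n_i\rceil$ are strictly increasing and at least $2$. We construct a system (\ref{direct}) with $\tau=1$ and
$$\xi=(\nu,r,\phi,u,v)\in\Real\times(\tfrac15,\tfrac35)\times(\Real/\Z)\times\Real^2.$$
Using $(r,\phi)$ as polar coordinates, we regard this set as an open subset of $\Real^5$. The solutions will lie in a fixed compact part of it, away from which $F,H$ may be cut off.

Let $\psi_1,\psi_2$ be smooth functions on $\Real/\Z$ with integral $1$, supported in $(0,\frac14)$ and $(\frac34,1)$ respectively. Let $R$ be the quarter turn $(u,v)\mapsto(-v,u)$. We start from $H=0$ and
\begin{equation}\label{base}
\dot\nu=\dot r=0,\quad\dot\phi=\nu,\quad
\begin{pmatrix}\dot u\\ \dot v\end{pmatrix}=\Big[\psi_1(\phi)\operatorname{diag}(3,-4)+\frac\pi2\nu\psi_2(\phi)R\Big]\begin{pmatrix}u\\v\end{pmatrix}.
\end{equation}
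Let $b_0$ be smooth and supported in $(-\frac12,\frac12)$, with $\int b_0^2=1$. For each pair $(n,L)=(n_i,L_i)$ put $\delta=e^{-L}$ and $b=b_0(4n(\phi-r))$, where $\phi\in[0,1)$. We add the terms
$$\begin{array}{ll}
-\delta(\nu-1/L)\quad\text{to }\dot\nu,&\qquad-\delta\sin(8\pi nr)\quad\text{to }\dot r,\\[3pt]
-\delta\sin2\pi(L\phi-t)\quad\text{to }\dot\phi,&\qquad4n\nu(\delta^2b^2u-n\delta bY)\quad\text{to }\dot v,
\end{array}$$
and we add $\delta bu$ to $H$. Each added term is multiplied by $\chi(L^2(\nu-1/L))$, where $\chi$ is a cutoff supported in $(-\frac14,\frac14)$ and equal to $1$ near $0$. These factors have disjoint supports for different $L$. On compact sets, any given derivative of an added term is bounded by $e^{-L}$ times a polynomial in $n$ and $L$. Since $\log n_i=o(L_i)$, the sum over $i$ is smooth.

For $(n,L)=(n_i,L_i)$ we have the $L$-periodic solution
$$\nu_k=\frac1L,\qquad r_k=\frac{n+k}{4n},\qquad\phi_k=\frac tL,\qquad u_k=v_k=0.$$
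Its linearization splits into an equation for $(\hat\nu,\hat r,\hat\phi)$ and an equation for $(\hat u,\hat v)$. The first is triangular with constant coefficients. Its diagonal entries are $-\delta$, $-8\pi n\delta$, $-2\pi L\delta$, and its only other nonzero entry is $1$. Its solution operator therefore has norm at most $C\delta^{-1}e^{-\delta(t-s)}$.

Let $b_k$ be the function $b$ at $r=r_k$. The $b_k$ have disjoint supports, contained in $\frac14<\phi<\frac34$. Since $\hat Y=\frac\delta n\sum_jb_j\hat u_j$, we get
$$n\delta b_k\hat Y=\delta^2b_k^2\hat u_k.$$
The terms added to $\dot v$ thus cancel, and $(\hat u_k,\hat v_k)$ satisfies the last equation of (\ref{base}). Its monodromy matrix $R\operatorname{diag}(e^{3L},e^{-4L})$ has square $-e^{-L}I$, so its solution operator has norm at most $e^{CL}e^{-(t-s)/2}$.

Now apply Lemma \ref{realize} with $p=1$, $\alpha=1$, $K_0=e^{CL}$ and $\gamma=\delta$. We obtain a stable solution of (\ref{s1}),(\ref{s2}) with $K\leq e^{C'L}$, which is at most $n^{\omega(n)}$ when $i$ is large.

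In the conditional equation $\hat Y$ is absent, and the term $4n\nu\delta^2b_k^2\hat u_k$ remains. The monodromy matrix for $(\hat u_k,\hat v_k)$ is then
$$R\begin{pmatrix}1&0\\\delta^2&1\end{pmatrix}\operatorname{diag}(e^{3L},e^{-4L}),$$
whose trace is $-e^L$. It has an eigenvalue of modulus at least $e^L/2$, which gives a conditional exponent of at least $1-(\log2)/L\geq\frac12$.
\end{proof}

\section{Discussion}\label{discussion}

Theorem \ref{example} shows that the reduction to a single forced oscillator in \cite{katriel} depends on the oscillators coinciding. The smallness of each oscillator's influence on the environment is no substitute for this. Even for splay states, in which all the oscillators perform the same motion, positive conditional exponents with a negative overall mean do not rule out stability for large $n$.

Theorem \ref{bounds} explains why (C1) may still be a useful guide. Along any sequence of stable periodic states of a fixed system, lying in a compact set and with amplification bounded by a power of $n$, the average instability $\Sigma/n$ is $O(n^{-1+\epsilon})$ for every $\epsilon>0$. Under uniform hyperbolicity only $O(\log n)$ of the oscillators can be unstable at all.

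Our examples have limitations. Their periods grow with $n$, their stability is local, and they rely on exact cancellations. For each fixed $n$ the stable solution persists under small changes of $f,g,h$, but we do not claim that it does so uniformly in $n$. Both constructions use functions which are smooth but not analytic, and we have not treated the borderline case $\bar\lambda=0$. It would be interesting to know whether an analytic system, such as one given by mass action kinetics, can behave as in Theorem \ref{example} for infinitely many $n$.

\end{document}
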